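# A Doob inequality for the weighted empirical process

Claude

*Autonomous unpublished manuscript*

When $t(1-t)/q(t)$ is bounded and tends to zero at 0 and 1, the weighted uniform empirical process $U_n/q$ is shown to obey Doob's weak-type inequality, up to a factor 8 and for every nonnegative convex function, with a sum of i.i.d. rv's as terminal variable. The least summand that gives the one-sided inequality with constant one for a single observation is identified, and it serves for all $n$. Analogues are proved for weighted sums of independent mean zero rv's with one or several indices. For real summands and one index the best constant is 2, provided the resulting bound is at most $2/3$.

*Key words and phrases.* Maximal inequalities, empirical process, convex order, Hájek–Rényi inequality.

## 1. Introduction

Let $\Gamma_n$ be the empirical df of independent uniform $(0,1)$ rv's $\xi_1,\dots,\xi_n$, and put $U_n(t)=n^{1/2}(\Gamma_n(t)-t)$. A *weight* is a Borel function $q:(0,1)\to(0,\infty]$, and $\rho_q(U_n,0)=\sup_t|U_n(t)|/q(t)$. A *score* is an integrable function $\psi$ on $(0,1)$ with integral zero. For a score we write
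$$\Psi(t)=\int_0^t\psi(s)\,ds,\qquad T_n=n^{-1/2}\sum_{i=1}^n\psi(\xi_i).$$

Suppose that $q$ is continuous and nondecreasing on $(0,\theta]$, where $\theta\le\frac12$, that $q=\infty$ beyond $\theta$, and that $\int_0^1 q^{-2}<\infty$. Wellner [13] proved that
$$P(\rho_q(U_n,0)\ge4\lambda)\le\lambda^{-1}E(|T_n|;\,|T_n|\ge\lambda),\qquad\lambda>0,\tag{1}$$
for the score
$$\psi(t)=\frac1{q(t)}-\int_0^t\frac{ds}{(1-s)q(s)}.\tag{2}$$
The 4 in (1) is the product of two factors of two, to which he attributes the lack of sharpness of his corollaries. Because it multiplies the level, it divides a Gaussian exponent by 16. The score (2) is simply the one that his martingale transform produces. We ask which sums $T_n$ control $U_n/q$ with no change of level, and whether there is a smallest one.

Theorem 1 shows that $U_n/q$ satisfies the inequality that Doob's theorem would give for a martingale ending at $T_n$, apart from a factor 8 in the probability, whenever $\Psi(t)\ge t(1-t)/q(t)$. The weight need not be monotone. Corollary 1 replaces the 4 in (1) by $1+\varepsilon$, at the cost of a factor $8/\varepsilon$ on the right. Corollary 2 shows that the one-sided inequality with constant one for $n=1$ implies the inequality with constant 8 for every $n$. It also finds the least summand with the former property.

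Section 3 treats the weighted sums from which the method of [13] derives. Theorem 2 extends the Hájek–Rényi inequality [5] from the square to all nonnegative convex functions. Its constant is $e$ in general, and 2, which is best possible, for bounds up to $2/3$. The extensions of Chow [4] and Bickel [1] are of another kind, since the weights there stand outside the convex function. Theorem 3 removes the factor $2^d$ in the level which comes from the lemma of Shorack and Smythe [10] for $d$ indices. It holds for independent mean zero summands, with a constant depending only on $d$.

Many later bounds for $U_n/q$ are collected in [11]; we know of none that compares it with a single sum at an unchanged level. The work closest to ours concerns martingales with several parameters. Iterating Doob's $L_s$ inequality, as in Rota [8] and Cairoli [3], would give Lemma 2 and Theorem 3 for functions $\phi$ such that $\phi^{1/s}$ is convex for some $s>1$. The constants diverge as $s\downarrow1$, and at $s=1$ logarithmic factors appear. Walsh [12] avoided the logarithms for the absolute value of a strong martingale, and Wichura [14] treated multi-indexed sums with a loss in the level. These results do not give a bound free of both losses for $\phi(x)=(x-c)^+$, the functions which yield the best one-sided tail bounds. That endpoint is the main point here.

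## 2. The inequality

Throughout, $\phi$ is a nonnegative continuous convex function. The proof of Theorem 1 rests on the observation that $E(T_n\mid\Gamma_n(t))$ is a multiple of $U_n(t)$, together with two lemmas. The first exploits the fact that the mean of a sum depends only on the marginal laws of its terms.

**Lemma 1.** *Let $V_1,\dots,V_k$, $k\ge2$, be independent, and let $T=\sum_i g_i(V_i)$, where the terms are integrable with values in a separable Banach space. For each $i$ let $A_i$ be an event determined by $(V_j)_{j\ne i}$, with $P(A_i)\ge1-1/k$. Then*
$$\phi(ET)\le\sum_{i=1}^kE(\phi(T)\mid A_i).$$

**Proof.** Put $f_i=1_{A_i}/P(A_i)$ and
$$h_j=1-\frac1k\sum_{i\ne j}E(f_i\mid V_j),\qquad\gamma=\sum_{i=1}^kh_if_i.$$
Since $f_i\le k/(k-1)$, we have $0\le h_j\le1$. Also $Eh_j=1/k$. Now $f_j$ is independent of $V_j$, and for $i\ne j$ the rv $h_i$ is independent of $(f_i,V_j)$. Hence
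$$E(\gamma\mid V_j)=h_j+\frac1k\sum_{i\ne j}E(f_i\mid V_j)=1.$$
Thus $\gamma$ is a probability density under which each $V_j$ keeps its law, and so $E(\gamma T)=ET$. By Jensen's inequality,
$$\phi(ET)\le E(\gamma\phi(T))\le\sum_iE(f_i\phi(T)).\qquad\square$$

**Lemma 2.** *Let $N_0,\dots,N_m$ be a Markov chain with finitely many states, not necessarily homogeneous, and let $T=\sum_{k=1}^mg_k(N_{k-1},N_k)$ with real functions $g_k$. Then*
$$P\Big(\max_{0\le k\le m}\phi\big(E(T\mid N_k)\big)>1\Big)\le8E\phi(T).$$

**Proof.** Consider the martingale and the reversed martingale
$$F_k=E(\phi(T)\mid N_0,\dots,N_k),\qquad G_k=E(\phi(T)\mid N_k,\dots,N_m).$$
Given $N_k$, the past $V_1$ and the future $V_2$ are independent, and $T$ is a function of $V_1$ plus a function of $V_2$. The event $A_1=\{G_k\le\frac12\}$ depends only on $V_2$, and $A_2=\{F_k\le\frac12\}$ only on $V_1$. If both have conditional probability at least $\frac12$, Lemma 1 gives $\phi(E(T\mid N_k))\le\frac12+\frac12$. Therefore $\phi(E(T\mid N_k))>1$ implies
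$$P(F_k>\tfrac12\mid N_k)>\tfrac12\qquad\text{or}\qquad P(G_k>\tfrac12\mid N_k)>\tfrac12.\tag{3}$$

Let $L_k$ be the event that $k$ is the *last* index at which the first alternative in (3) holds. It is determined by $N_k,\dots,N_m$, so the Markov property gives
$$P(L_k\cap\{F_k>\tfrac12\})=E\big(P(F_k>\tfrac12\mid N_k);\,L_k\big)\ge\tfrac12P(L_k).$$
The $L_k$ are disjoint. Summing over $k$ and using Doob's inequality,
$$P\Big(\bigcup_kL_k\Big)\le2P(\max_kF_k>\tfrac12)\le4E\phi(T).$$
The same bound holds for the second alternative, on using the *first* index at which it occurs. $\square$

**Remark 1.** Lemma 2 is false, with any constant, if $\phi$ is moved inside the conditional expectation. Let $N_0=0$, let $N_1,\dots,N_m$ be independent Bernoulli$(1/m)$ rv's, and take $T=\sum N_k$ and $\phi(x)=m^{m-1}(x-m+1)^+$. Then $E\phi(T)=1/m$. But $E(\phi(T)\mid N_k)=N_k$ for $k\ge1$, and $P(\max N_k=1)\ge1-e^{-1}$.

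For $\phi(x)=|x|$ a bound like that of Lemma 2 is easy, by the forward and backward decomposition
$$E(T\mid N_k)=E(T\mid N_0,\dots,N_k)+E(T\mid N_k,\dots,N_m)-T$$
(compare Lyons and Zheng [6]). The minus sign makes this argument unsuitable for $(x-c)^+$.

Call a score *admissible* for $q$ if
$$\Psi(t)\ge t(1-t)/q(t),\qquad0<t<1.\tag{4}$$

**Theorem 1.** *Let $q$ be a weight and $\psi$ an admissible score. Then for all $n\ge1$ and all nonnegative convex $\phi$ on the line,*
$$P\Big(\sup_{0<t<1}\phi\Big(\frac{U_n(t)}{q(t)}\Big)\ge1\Big)\le8E\phi(T_n).\tag{5}$$

**Proof.** The averages of $\psi$ over $(0,t]$ and $(t,1)$ are $\Psi(t)/t$ and $-\Psi(t)/(1-t)$. Hence
$$M(t):=\frac{\Psi(t)}{t(1-t)}\,U_n(t)=E(T_n\mid\Gamma_n(t)).$$
Let $m=2^h$, $t_k=k/m$ and $N_k=n\Gamma_n(t_k)$. The $N_k$ form a finite Markov chain, and
$$T:=E(T_n\mid N_0,\dots,N_m)=n^{-1/2}\sum_{k=1}^m m\{\Psi(t_k)-\Psi(t_{k-1})\}(N_k-N_{k-1})$$
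has the form required in Lemma 2. Moreover $E(T\mid N_k)=M(t_k)$ for $0<k<m$, and $E\phi(T)\le E\phi(T_n)$. Apply the lemma and let $h\to\infty$. Since $M$ is right continuous,
$$P(\sup_t\phi(M(t))>1)\le8E\phi(T_n).$$

By (4), $U_n(t)/q(t)$ lies between 0 and $M(t)$. If $\phi(0)\le1$, convexity shows that $\phi(U_n(t)/q(t))>1$ implies $\phi(M(t))>1$. If $\phi(0)>1$, then $E\phi(T_n)>1$. In either case (5) holds with "$>1$" in place of "$\ge1$". Apply this to $(1+\eta)\phi$ and let $\eta\downarrow0$. $\square$

**Corollary 1.** *If $\psi$ is admissible for $q$, then for all $\lambda,\varepsilon>0$,*
$$P(\rho_q(U_n,0)\ge(1+\varepsilon)\lambda)\le\frac8{\varepsilon\lambda}E(|T_n|-\lambda)^+.\tag{6}$$
*In particular, (6) holds for the weights and the score of (1) and (2).*

**Proof.** Take $\phi(x)=(|x|-\lambda)^+/(\varepsilon\lambda)$ in (5). For the score (2), Fubini's theorem and the monotonicity of $q$ give
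$$\Psi(t)=(1-t)\int_0^t\frac{ds}{(1-s)q(s)}\ge\frac{t(1-t)}{q(t)}.\qquad\square$$

**Remark 2.** At $\varepsilon=3$ the constant in (6) is $8/3$, so (1) is not literally a special case. The order $1/\varepsilon$ as $\varepsilon\downarrow0$ cannot be improved, even with the score (2) and the larger expectation in (1).

To see this, let $\varepsilon<\frac15$, $\lambda=1-2\varepsilon$, $\theta=3\varepsilon/n$, and $q=n^{-1/2}$ on $(0,\theta]$. As $n\to\infty$, $T_n$ is bounded in $L_2$ and converges in law to $N-3\varepsilon$, where $N$ is Poisson$(3\varepsilon)$. Thus
$$E(|T_n|;\,|T_n|\ge\lambda)\to E(N-3\varepsilon;\,N\ge2)\le9\varepsilon^2.$$
The event in (6) occurs whenever $\min\xi_i\le\varepsilon/n$, and this has limiting probability $1-e^{-\varepsilon}$.

We turn to the choice of score. An admissible score can exist only if
$$t(1-t)/q(t)\ \text{ is bounded and tends to zero at 0 and 1.}\tag{7}$$
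Assume (7), and let $\Psi_q$ be the least concave majorant on $[0,1]$ of this function, extended by zero at the endpoints. For every $\eta>0$ there is a $K$ with $0\le\Psi_q(t)\le\eta+K\min(t,1-t)$. So $\Psi_q$ is continuous and vanishes at 0 and 1, and $\psi_q=\Psi_q'$ is a nonincreasing admissible score.

**Corollary 2.** *Let $q$ satisfy (7). Let $Y$ be a rv with mean zero, and let $\psi$ be the nonincreasing score for which $\psi(\xi_1)$ has the law of $Y$. The following are equivalent.*

(a) *$P(\sup_tU_1(t)/q(t)\ge\lambda)\le E(Y-c)^+/(\lambda-c)$ for all real $c<\lambda$.*

(b) *$\psi$ is admissible for $q$.*

(c) *$Ef(\psi_q(\xi_1))\le Ef(Y)$ for every convex $f$.*

*When they hold, (5) holds for every $n$, with $n^{1/2}T_n$ a sum of $n$ independent copies of $Y$.*

**Proof.** Assume (a), fix $t$, and put $\lambda=(1-t)/q(t)$ and $c=\psi(t)$. If $c\ge\lambda$, then $\Psi(t)\ge tc\ge t\lambda$. If $c<\lambda$, note that $U_1(t)/q(t)=\lambda$ on $\{\xi_1\le t\}$. Then (a) gives
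$$t(\lambda-c)\le E(Y-c)^+=\Psi(t)-tc.$$
In both cases $\Psi(t)\ge t\lambda$, which is (b).

Assume (b). The function $\Psi(t)/t$ is continuous, nonnegative and nonincreasing, so $\sup_tU_1(t)/q(t)\le\Psi(\xi_1)/\xi_1$. (The last rv is the Hardy–Littlewood maximal variable of $Y$; see [2] for its role in martingale theory.) If $u=P(\Psi(\xi_1)/\xi_1\ge\lambda)$, then $\Psi(u)\ge\lambda u$. Hence $E(Y-c)^+\ge\Psi(u)-cu\ge(\lambda-c)u$, which gives (a).

Since $\Psi$ is concave, (b) is equivalent to $\Psi\ge\Psi_q$. For rv's with equal means, this ordering of the integrated nonincreasing quantile functions is equivalent to the convex order (c); see [9, Section 3.A]. The last assertion is Theorem 1. $\square$

**Remark 3.** The constant one in (a) is an exact threshold. Let $q(t)=1$ at a single point $t$, let $q=\infty$ elsewhere, and fix $K>1$. Let $Y$ be the two-valued mean zero rv which equals $1-t$ with probability $t/K$. Then (a) holds with its right side multiplied by $K$. Now take $\lambda=n^{1/2}(1-t)$ and $\phi(x)=(x-c)^+/(\lambda-c)$, with $c$ just below $\lambda$. The left side of (5) is $t^n$, while $E\phi(T_n)=(t/K)^n$. So no constant serves for all $n$.

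**Remark 4.** For $q(t)=[t(1-t)]^{1/2-\delta}$, $0<\delta\le\frac12$, we have $\Psi_q(t)=[t(1-t)]^{1/2+\delta}$. A beta integral gives
$$\int_0^1\psi_q^2=\frac{(1+2\delta)^2}{2(1+4\delta)}\int_0^{1/2}q^{-2}.$$
Thus the whole interval is controlled with between $\frac12$ and $\frac23$ of the variance that (2) needs for half of it.

For $q\equiv1$ the summand is uniform on $(-1,1)$, and (5) gives $P(\sup U_n\ge\lambda)\le8e^{-3\lambda^2/2}$ for $\lambda>0$. The exponent obtained from (1) in [13] is $\lambda^2/50$; the optimal one is $2\lambda^2$ (Massart [7]).

This case also shows that 8 cannot be replaced by 1 in (5). If it could, the choice $\phi(x)=(1+3\lambda x)^2/(1+3\lambda^2)^2$ and Smirnov's limit theorem would give $e^{-2\lambda^2}\le(1+3\lambda^2)^{-1}$, which fails for small $\lambda$. We do not know the best constant.

## 3. Weighted sums of independent random variables

Let $0<r_1\le\dots\le r_m$, and for rv's $X_1,\dots,X_m$ put
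$$S_k=\sum_{j\le k}X_j,\qquad d_j=X_j/r_j,\qquad D=\sum_{j\le m}d_j.$$
The first factor of two in (1) comes from comparing $\max|S_k|/r_k$ with the partial sums of the $d_j$.

For martingale differences this factor is unavoidable. Let $m=2$, let $d_1=\pm b$ with equal probabilities, where $0<b<1$, and let $D=\pm1$ with $E(D\mid d_1)=d_1$. Then $S_2/r_2=1+b(1-r_1/r_2)$ with positive probability. This can be arbitrarily close to 2, although $|D|=1$.

For independent summands the factor moves from the level to the probability.

**Theorem 2.** *Let $X_1,\dots,X_m$ be independent real rv's with mean zero. Let $\phi$ be nonnegative and convex, and put $\alpha=E\phi(D)$. If $\alpha\le\frac13$, then*
$$P\Big(\max_{k\le m}\phi(S_k/r_k)\ge1\Big)\le2\alpha.\tag{8}$$
*The constant 2 cannot be lowered, even for $m=2$ and arbitrarily small $\alpha$. For every $\alpha$, (8) holds with $e$ in place of 2.*

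The proof again uses a bounded change of measure. For a function $w$ on $\{0,1\}^l$, let $\partial_iw$ be its value with the $i$th coordinate set to 1, minus its value with that coordinate set to 0.

**Lemma 3.** *Let $B=(B_1,\dots,B_l)$ have independent Bernoulli$(p_i)$ coordinates. Put*
$$\pi_i=\prod_{j<i}(1-p_j),\qquad p=1-\pi_{l+1},\qquad C=\max(2,e^p).$$
*There is a function $w:\{0,1\}^l\to[0,C]$ with $Ew(B)=p$ and $E\partial_iw(B)=\pi_i$ for every $i$.*

**Proof.** Let $W_k$ be the convex set of functions $w$ of $b_1,\dots,b_k$, with values in $[0,C]$, such that $E\partial_iw(B)=\pi_i$ for $i\le k$. Consider
$$C-\prod_{i\le k}\{1-\pi_i(b_i-p_i)\}.$$
The $i$th factor has mean one and lies in $[0,1+\pi_ip_i]$, and $\sum_{i\le l}\pi_ip_i=p$. So this function belongs to $W_k$, and its mean is $C-1\ge1$.

We show by induction that $W_k$ also has a member with mean $1-\pi_{k+1}$. For $k=0$ take the constant 0. Suppose $u\in W_{k-1}$ has mean $1-\pi_k$. By convexity and the preceding paragraph, some $v\in W_{k-1}$ has mean one. Since $E(v-u)=\pi_k$, the function $b_kv+(1-b_k)u$ belongs to $W_k$. Its mean is $p_k+(1-p_k)(1-\pi_k)=1-\pi_{k+1}$. $\square$

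**Proof of Theorem 2.** Write $Z_k=S_k/r_k$. Let $\tau$ be a stopping time of the $X_j$ with values in $\{1,\dots,m,\infty\}$, and let $p=P(\tau<\infty)$. We first prove that for every real $c$,
$$E(Z_\tau-c;\,\tau<\infty)\le\max(2,e^p)\,E(D-c)^+.\tag{9}$$

We have $Z_1=d_1$ and $Z_k=a_kZ_{k-1}+d_k$, where $a_k=r_{k-1}/r_k\in[0,1]$. Hold the rv's $d_j$ and $\tau$ fixed, and regard this recursion as the definition of $Z$. The left side of (9) is then affine in each $a_k$ separately. It is therefore enough to treat the case in which every $a_k$ is 0 or 1.

In that case the indices split into consecutive blocks, and $Z_k$ is the sum of the $d_j$ from the beginning of its block up to $k$. Let $V_1,\dots,V_l$ be the block sums. Let $\nu$ be the number of the block containing $\tau$, with $\nu=\infty$ if $\tau=\infty$. Since $E(d_j;\,\tau=k)=0$ for $j>k$,
$$E(Z_\tau;\,\tau<\infty)=\sum_iE(V_i;\,\nu=i).$$

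The event $\{\nu\ge i\}$ is independent of $V_i$. Put $h_i(x)=P(\nu=i\mid\nu\ge i,V_i=x)$, with $h_i=0$ if $P(\nu\ge i)=0$. On an enlarged space choose Bernoulli rv's $B_i$ so that the pairs $(V_i,B_i)$ are independent and $P(B_i=1\mid V_i)=h_i(V_i)$. In the notation of Lemma 3,
$$\pi_i=P(\nu\ge i),\qquad1-\pi_{l+1}=p,\qquad E(V_i;\,\nu=i)=\pi_iE(V_iB_i).$$
Let $w$ be given by that lemma. Writing $w=w|_{b_i=0}+b_i\,\partial_iw$ and using $EV_i=0$, we get $E(V_iw(B))=\pi_iE(V_iB_i)$. Hence the left side of (9) equals $E\{(D-c)w(B)\}$. As $0\le w\le\max(2,e^p)$, this proves (9).

Now let $c<\lambda$, let $\tau$ be the first $k$ with $Z_k\ge\lambda$, and put $\beta=E(D-c)^+/(\lambda-c)$. By (9), $p\le\max(2,e^p)\beta\le e\beta$. If $p>\log2$, then $\beta\ge pe^{-p}>\frac12\log2>\frac13$. So $\beta\le\frac13$ forces $p\le\log2$, and hence $p\le2\beta$. This proves both bounds when $\phi$ is the positive part of an increasing affine function. Changing signs covers a decreasing one.

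For general $\phi$ we may assume $\alpha<1$, so that $\phi(0)<1$. Let $\kappa=\inf\phi$. Replacing $\phi$ by $(\phi-\kappa)/(1-\kappa)$ preserves the event and does not increase $\alpha$, so we may also assume $\inf\phi=0$. The set $\{\phi\ge1\}$ consists of at most two half-lines. Take a supporting line of $\phi$ at the endpoint of each. Two such lines have slopes of opposite sign, and since $\inf\phi=0$ they are nowhere both positive. The sum of their positive parts is therefore at most $\phi$. Adding the bounds for these positive parts proves the two inequalities.

For sharpness take $m=2$, $r_1=1$, $r_2=R>1$ and $d_j=B_j-\eta$, where $B_1,B_2$ are independent Bernoulli$(\eta)$. Let $c=1-2\eta$, $\lambda=1-\eta-\eta/R$ and $\phi(x)=(x-c)^+/(\lambda-c)$. Then $\alpha=\eta/(1-1/R)$. The event in (8) contains $\{B_1+B_2\ge1\}$, which has probability $2\eta-\eta^2$. Let $R\to\infty$ and $\eta\to0$. $\square$

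We do not know whether the restriction $\alpha\le\frac13$ is needed in (8).

Finally, let $J=\{1,\dots,m\}^d$ with the coordinatewise order. A *box* is a set $[i,l]=\{j:i\le j\le l\}$. As in [10], consider weights
$$r_l=\sum_{i\le l}\Delta_i>0,\qquad\Delta_i\ge0,\tag{10}$$
a class which includes $r\equiv1$. For $B\subset J$ put $D(B)=\sum_{j\in B}X_j/r_j$. Write $D=D(J)$ and $S_l=\sum_{j\le l}X_j$.

**Theorem 3.** *Let $X_j$, $j\in J$, be independent integrable mean zero rv's in a separable Banach space, and let $r$ satisfy (10). Then for every nonnegative continuous convex $\phi$,*
$$P\Big(\max_{l\in J}\phi(S_l/r_l)\ge1\Big)\le P\Big(\max_{B\text{ a box}}\phi(D(B))\ge1\Big)\le16^{d+1}d^4\,E\phi(D).$$

**Proof.** Interchanging the order of summation, as in [10], gives
$$S_l/r_l=\sum_{i\le l}(\Delta_i/r_l)\,D([i,l]).$$
This is a convex combination, and the first inequality follows.

For the second, assume $E\phi(D)<\infty$ and put $k=2d$. For $H\subset J$ let $E_H$ denote conditional expectation given $(X_j)_{j\in H}$. By independence, $E_HE_{H'}=E_{H\cap H'}$. The sets $\{j:j_a\le s\}$ and $\{j:j_a\ge s\}$, for $a=1,\dots,d$, form $k$ nested families $\mathcal H_1,\dots,\mathcal H_k$. Put
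$$M_if=\max_{H\in\mathcal H_i}E_H|f|,\qquad A=\bigcup_{i=1}^k\{M_i\phi(D)>1/k\}.$$
By Doob's inequality, $P(A)\le k^2E\phi(D)$.

Fix a box and write it as $B=H_1\cap\dots\cap H_k$ with $H_i\in\mathcal H_i$. Partition $J\setminus B$ into sets $J_i\subset J\setminus H_i$, some possibly empty, and let $V_i=(X_j)_{j\in J_i}$. Now condition on $(X_j)_{j\in B}$. Then $D$ is a sum of functions of the separate $V_i$, and its mean is $D(B)$.

The event $A_i=\{E_{H_i}\phi(D)\le1/k\}$ does not involve $V_i$, and it contains $A^c$. Since $B\subset H_i$, we also have $E_B(\phi(D)1_{A_i})\le k^{-1}E_B1_{A_i}$. Lemma 1 therefore shows that $\phi(D(B))\le1$ almost surely on $\{E_B1_A\le1/k\}$.

For every box, $E_B1_A\le M_1\cdots M_k1_A$, and each $M_i$ has norm at most 2 on $L_2$. By Chebyshev's inequality,
$$P\big(\max_B\phi(D(B))>1\big)\le P(M_1\cdots M_k1_A>1/k)\le k^24^kP(A)\le k^44^kE\phi(D).$$
Here $k^44^k=16^{d+1}d^4$. Applying this to $(1+\eta)\phi$ and letting $\eta\downarrow0$ completes the proof. $\square$
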